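\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{No Finite-Letter Formula for the Capacity-Equivocation Region of the Degraded Broadcast Channel with Noncausal Side Information and Noiseless Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the physically degraded broadcast channel with a common message, a confidential message, noncausal side information at the encoder, and noiseless feedback from the stronger receiver. Dai, Vinck, Zhuang and Luo introduced this model and left its capacity-equivocation region open. We prove that the region has, in general, no characterization by finitely many random variables with bounded alphabets. This holds even if the formula, the number of letters and the alphabet bounds may depend on the channel.

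The proof uses one explicit channel with a binary state and four inputs. Along part of an edge of its capacity region, we determine within five percent the gap between the largest equivocation and its limiting value. It follows that an elementary curve enters and leaves the capacity-equivocation region infinitely often, which no finite-letter formula permits. For the same channel, we give single-letter characterizations when the side information is causal or the feedback is absent.
\end{abstract}

\section{Introduction}

Wyner \cite{Wy} measured secrecy by the equivocation of a degraded receiver, and found its exact trade-off with the transmission rate. Csisz\'ar and K\"orner \cite{CK} added a common message for both receivers and removed the degradedness assumption. Their description of the achievable triples $(R_0,R_1,R_e)$ is single-letter: it involves one channel use and finitely many auxiliary random variables with bounded alphabets. A description of this kind is the usual goal for a secrecy problem.

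Feedback does not enlarge the capacity region of a physically degraded broadcast channel without state \cite{EG}, but it does improve secrecy. Ahlswede and Cai \cite{AC} extracted a key from the fed-back outputs, and determined the secrecy capacity of the physically degraded wiretap channel with feedback.

Channels whose state is known to the encoder were solved by Shannon \cite{Sh} in the causal case and by Gel'fand and Pinsker \cite{GP} in the noncausal case. Feedback leaves the latter capacity unchanged \cite{MW}, although it can help when the encoder sees only one step ahead \cite{LA}. Steinberg \cite{St} treated the degraded broadcast channel with state. He found the capacity region in the causal case and bounds in the noncausal case. Chen and Vinck \cite{CV} gave achievable secrecy rates with noncausal state. Later exact results require additional structure, such as a deterministic output \cite{LW} or a legitimate receiver that knows the state \cite{CC,HS}.

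Dai, Vinck, Zhuang and Luo \cite{DVZL} combined these models. They considered the degraded broadcast channel with confidential messages in four cases: causal or noncausal side information, with or without feedback. For noncausal side information with feedback, they stated single-letter bounds that agree when $R_0=0$, and left the full region undetermined.

In this paper we show that no finite-letter bounds can close this gap. We give one channel for which the region is not described by any formula with finitely many random variables on bounded alphabets (Theorem~\ref{T1}). The obstruction is an integer parameter. Good codes for this channel send parities of $k$ future state bits, and the best $k$ grows without bound as the rates approach a corner of the capacity region. Our main estimate (Theorem~\ref{T2}) shows that no code can imitate a fractional value of $k$, however nonlinear or adaptive it is. For the same channel, the other three regions of \cite{DVZL} are single-letter (Theorems~\ref{T3} and~\ref{T4}).

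K\"orner \cite{Ko} raised the general question of which problems admit single-letter answers. Negative results are known for channels with memory \cite{Ag}, and the solvability of general networks is undecidable \cite{Li1}. For memoryless channels, particular single-letter bounds have been beaten by their two-letter extensions, as in \cite{NXY}. The result here concerns one fixed memoryless channel with two receivers, and excludes all finite-letter formulas at once.

The last step of the proof is Wilkie's theorem \cite{Wi}. A related question, whether entropy regions are semialgebraic, was studied in \cite{GMM}. Our converse adapts the Efron--Stein decomposition \cite{ES} and the relation between influence and query complexity \cite{OD} to variables that are only nearly independent. To do so it uses random pinning \cite{Mo,RT} and Marton's coupling \cite{Ma}.

We write $Y^i=(Y_1,\dots,Y_i)$ and $[M]=\{1,\dots,M\}$. Alphabets are finite, $\log$ has base 2, and $h$ is the binary entropy function.

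Section~\ref{S2} defines the model and the example. Section~\ref{S3} states the results with feedback, and Section~\ref{S4} the result without feedback. Section~\ref{S5} concludes. The proofs are in the appendices.

\section{The Model and a Binary Example}\label{S2}

\begin{definition}[Channels]
The states $V_1,V_2,\dots$ are i.i.d.\ with law $p_V$. Channel 1 is memoryless with law $Q_1(y|x,v)$, and channel 2 is memoryless with law $Q_2(z|y)$. Receiver 1 observes $Y^N$ and receiver 2 observes $Z^N$.
\end{definition}

\begin{definition}[Encoder and decoders]
The common message $T\in\mathcal T$ and the confidential message $S\in\mathcal S$ are uniform, and $S,T,V^N$ are independent. With noncausal side information and feedback, $X_i$ is a function of $(S,T,V^N,Y^{i-1})$ and private randomness. In the causal case $V^N$ is replaced by $V^i$. Without feedback, $Y^{i-1}$ is omitted. Receiver 1 decodes $(S,T)$ and receiver 2 decodes $T$.
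\end{definition}

\begin{definition}[Achievable triple]
A nonnegative triple $(R_0,R_1,R_e)$ is achievable if there are codes whose error probabilities tend to zero and for which
\[
\tfrac1N\log|\mathcal T|\to R_0,\qquad \tfrac1N\log|\mathcal S|\to R_1,\qquad \liminf\tfrac1N H(S|Z^N)\ge R_e .
\]
As in \cite{DVZL}, the sets of achievable triples are denoted by $\mathcal R^{(nf)},\mathcal R^{(cf)},\mathcal R^{(n)},\mathcal R^{(c)}$, where $n$, $c$ and $f$ stand for noncausal, causal and feedback. They are closed, and convex by time sharing.
\end{definition}

\begin{definition}[Finite-letter set]\label{Dfl}
A subset of $\mathbb R^d$ is \emph{finite-letter} if it is defined by a finite formula in real variables, built from
\begin{itemize}
\item polynomial equations and inequalities with arbitrary real coefficients, and relations $y=2^x$;
\item the connectives ``and'', ``or'', ``not'', and the quantifiers ``there exists'' and ``for all''.
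\end{itemize}
\end{definition}

A distribution on fixed finite alphabets is a finite list of real variables. Markov chains and channel constraints are polynomial equations in these variables, and entropies are expressed through $y=2^x$. A union over distributions is an existential quantifier, and an intersection over auxiliary channels is a universal one. Closures and convex hulls can also be expressed, the latter by Carath\'eodory's theorem. Hence every single-letter region with cardinality bounds is finite-letter, and so is its $m$-letter extension for each fixed $m$.

\begin{definition}[The example]\label{Dex}
The state $V$ is uniform on $\{\pm1\}$, and the input is $X=(O,C)\in\{0,1\}\times\{\pm1\}$. At each use the channel draws independent variables $E,F\in\{0,1\}$ and $\xi\in\{\pm1\}$ with
\[
\Pr\{E=1\}=\tfrac12,\qquad \Pr\{F=1\}=q:=2^{-8},\qquad \Pr\{\xi=-1\}=\tfrac14 .
\]
The outputs are $Y=(A,B,D,G)$ and $Z=(A,B)$, where
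\[
A=OV,\qquad B=EC,\qquad D=(1-E)\,C\xi,\qquad G=FV .
\]
\end{definition}

We call a position \emph{open} if $O=1$ and \emph{closed} otherwise. Both receivers see $O$, and both see the state at an open position. Receiver 1 also sees the state with probability $q$. The sign $C$ reaches both receivers with probability $1/2$. Otherwise only receiver 1 gets it, through a binary symmetric channel.

Throughout the paper,
\[
c=1-h(\tfrac14)\approx0.1887,\qquad R^*=\tfrac12+h(q)+\tfrac q2\approx0.5388 .
\]

\section{The Model with Feedback}\label{S3}

\subsection{Noncausal Side Information}

Theorem~\ref{T1} is the main result. Appendix~\ref{A1} deduces it from Theorem~\ref{T2}, which is proved in Appendices~\ref{A2}--\ref{A4}.

\begin{theorem}\label{T1}
For the channel of Definition~\ref{Dex}, the capacity-equivocation region $\mathcal R^{(nf)}$ is not finite-letter.
\end{theorem}

\begin{remark}
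The theorem has the following scope.
\begin{itemize}
\item For this channel, every finite-letter inner bound is strictly smaller than $\mathcal R^{(nf)}$, and every finite-letter outer bound is strictly larger.
\item Descriptions that use unbounded auxiliary alphabets, such as those of \cite{Li2}, are not excluded. The theorem shows that such a description of this region cannot be given cardinality bounds.
\item The ordinary capacity region of this channel is the quadrilateral
\begin{equation}\label{quad}
R_0+\frac{R_1}{1+c}\le\frac32,\qquad R_0+R_1\le\frac{3+c}{2},\qquad R_0,R_1\ge0 .
\end{equation}
The converse follows from (\ref{r0}) and (\ref{r1}) below, and achievability from Theorem~\ref{T4}. So the complexity lies in the equivocation.
\end{itemize}
\end{remark}

We parametrize the first edge of (\ref{quad}) by
\[
R_0(x)=1+\frac x2,\qquad R_1(x)=\frac{(1-x)(1+c)}2,\qquad 0\le x\le1,
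\]
and define the gap
\[
\delta(x)=R^*-\max\{R_e:(R_0(x),R_1(x),R_e)\in\mathcal R^{(nf)}\}.
\]
Let $g$ be the piecewise linear function on $(0,1]$ with vertices $(1/k,\,q^k/k)$, $k=1,2,\dots$. Explicitly,
\begin{equation}\label{gdef}
g(x)=\alpha_kx-\gamma_k\ \text{ for }\tfrac1{k+1}\le x\le\tfrac1k,\qquad \gamma_k=q^k(1-q),\quad \alpha_k=q^k+k\gamma_k .
\end{equation}

\begin{theorem}\label{T2}
For the channel of Definition~\ref{Dex} and $0<x\le1/16$,
\[
\frac{g(x)}{16\ln2}\ \le\ \delta(x)\ \le\ \frac c2\,g(x).
\]
In particular, $0.0901\,g(x)\le\delta(x)\le0.0944\,g(x)$.
\end{theorem}

\begin{remark}
The two bounds arise as follows.
\begin{itemize}
\item At $x=1/k$, one sign in $k$ carries the common message. Such a sign would normally be useless as a key, because receiver 2 decodes that message. The encoder therefore multiplies it by $k$ future states. If the feedback shows that receiver 2 got the sign, the encoder opens those $k$ positions so that the product can be removed. Otherwise it keeps them closed. The sign then adds to the key, unless receiver 1 sees all $k$ states anyway, which has probability $q^k$.
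\item Conversely, every code on this edge opens half of the positions. This limits the average number of closed states on which a common sign depends to $1/x$. We show that this number behaves like an integer-valued random variable. The loss is then governed by the linear interpolation of $k\mapsto q^k$, which is much larger than $q^{1/x}$ halfway between integers.
\end{itemize}
\end{remark}

\subsection{Causal Side Information}

For comparison we record the causal region, which follows from standard arguments (Appendix~\ref{A5}).

\begin{theorem}\label{T3}
For arbitrary $p_V,Q_1,Q_2$, the region $\mathcal R^{(cf)}$ consists of the nonnegative triples with
\[
R_0\le I(U;Z),\qquad R_1\le I(K;Y|U),\qquad R_e\le\min\{R_1,\,H(Y|U,Z)\}
\]
for some pair $(U,K)$ independent of $V$. Here $K$ ranges over the maps $\mathcal V\to\mathcal X$, the input is $X=K(V)$, and $|\mathcal U|\le|\mathcal X|^{|\mathcal V|}+1$.
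\end{theorem}

\begin{remark}
Theorems 5 and 7 of \cite{DVZL} state achievability with $H(Y|Z)$ as the key term, which would give $\delta(x)=0$. That term is too large when there is a common message, since receiver 2 learns $T$. For a simple counterexample, let $Y=X$ be binary, with no state, and let channel 2 erase with probability $1/2$. The regions stated in \cite{DVZL} contain $(1/4,1/2,1/2)$. But Theorem~\ref{T3} gives $R_0+R_e\le\frac12I(U;X)+\frac12H(X|U)\le\frac12$. We use no result of \cite{DVZL} in our proofs.
\end{remark}

\section{The Model without Feedback}\label{S4}

Without feedback the example has an explicit region, derived in Appendix~\ref{A6}.

\begin{theorem}\label{T4}
For the channel of Definition~\ref{Dex}, $\mathcal R^{(n)}=\mathcal R^{(c)}$. This region consists of the nonnegative triples such that, for some $\omega,x\in[0,1]$ and $y\in[0,1-\omega]$,
\begin{align*}
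R_0&\le h(\omega)+\tfrac x2,\\
R_0+R_1&\le h(\omega)+\tfrac12+\tfrac c2(1-x)-(1-q)y,\\
R_e&\le\min\{R_1,\ \tfrac c2(1-x)+qy\}.
\end{align*}
\end{theorem}

\begin{remark}
By Theorems~\ref{T3} and~\ref{T4}, three of the four regions of this channel are single-letter. The failure in Theorem~\ref{T1} needs both feedback and knowledge of future states.
\end{remark}

\section{Conclusion}\label{S5}

With noncausal side information and noiseless feedback, the capacity-equivocation region of the degraded broadcast channel has no finite-letter formula, already for one channel with a binary state and four inputs.

This is a statement about exact formulas. The oscillations in the example are numerically very small, and we make no claim about the difficulty of approximating the region. We also do not decide whether its projection onto $(R_0,R_1)$, or its section $R_e=R_1$, is finite-letter for every channel.

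\appendices

\section{Proof of Theorem \ref{T1}}\label{A1}

The sets of Definition~\ref{Dfl} are those definable, with parameters, in the real exponential field. By Wilkie's theorem \cite{Wi}, this structure is o-minimal: \emph{every such subset of $\mathbb R$ is a finite union of points and intervals.}

Suppose that $\mathcal R^{(nf)}$ is finite-letter. Then so is
\[
\mathcal J=\Big\{x\in(0,\tfrac1{16}]:\ \big(R_0(x),\,R_1(x),\,R^*-\tfrac12xq^{1/x}\big)\in\mathcal R^{(nf)}\Big\}.
\]
A point $x\in(0,1/16]$ lies in $\mathcal J$ exactly when $\delta(x)\le\frac12xq^{1/x}$. Let $k\ge16$ be an integer.

At $x=1/k$ we have $g(x)=xq^{1/x}$, so Theorem~\ref{T2} gives $x\in\mathcal J$. At $x=1/(k+\frac12)$, formula (\ref{gdef}) gives
\[
g(x)=\tfrac12x\,q^k(1+q)>8xq^{1/x}.
\]
Hence $\delta(x)>0.72\,xq^{1/x}$ and $x\notin\mathcal J$. So $\mathcal J$ has infinitely many connected components, a contradiction. \hfill$\blacksquare$

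\section{Direct Part of Theorem \ref{T2}}\label{A2}

\subsection{A Key from the Feedback}

The following lemma combines superposition coding with the key of Ahlswede and Cai \cite{AC}.

\begin{lemma}\label{L1}
Let $Q(y|k)Q_2(z|y)$ be a memoryless channel without state and with feedback of $Y$. For every distribution $p(u,k)$, all nonnegative triples with
\[
R_0\le I(U;Z),\qquad R_1\le I(K;Y|U),\qquad R_e\le\min\{R_1,H(Y|U,Z)\}
\]
are achievable.
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon>0$. Take a superposition code \cite[Ch.~5]{EK} of length $m$, with a common message $T$ of rate $(R_0-\epsilon)^+$ and a uniform satellite index $J$ of $b=\lfloor m(I(K;Y|U)-\epsilon)^+\rfloor$ bits. The code can be chosen so that, with probability tending to one, both decoders are correct and the codewords and outputs are jointly typical. By Bayes' rule,
\[
P(Y^m|T,Z^m)=\frac{2^{-b}\,Q^m(Y^m|k^m(T,J))\,Q_2^m(Z^m|Y^m)}{P(J|T,Y^m)\,P(Z^m|T)} .
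\]
Since $J$ is decodable, $P(J|T,Y^m)\ge1/2$ with probability tending to one. Also, $P(Z^m|T)\ge2^{-m\epsilon}\prod_ip(Z_i|u_i(T))$ except with probability at most $2^{-m\epsilon}$. Finally,
\[
I(K;Y|U)+H(Y|K)+H(Z|Y)-H(Z|U)=H(Y|U,Z).
\]
Typicality therefore gives $P(Y^m|T,Z^m)\le2^{-m(H(Y|U,Z)-4\epsilon)}$ with probability tending to one.

We use privacy amplification \cite{BBCM} in its usual smoothed form. If $P(Y^m|T,Z^m)\le2^{-a}$ with probability at least $1-\eta$, then some $r$-bit function $\varphi(Y^m)$ is within total variation $2\eta+2^{(r-a)/2}$ of being uniform and independent of $(T,Z^m)$. With $r=\lfloor m(R_e-5\epsilon)^+\rfloor$, we obtain
\[
H(\varphi(Y^m)|T,Z^m)\ge r-o(m).
\]

Now use the code in $L$ blocks, with outputs $\mathbf Y_j$ and $\mathbf Z_j$. The index $J_j$ consists of $\lfloor m(R_1-\epsilon)^+\rfloor$ confidential bits followed by random filler bits. For $j\ge2$, its first $r$ confidential bits $S_j'$ are replaced by $S_j'\oplus\varphi(\mathbf Y_{j-1})$. Receiver 1 can undo this. Each $J_j$ is uniform and independent of the earlier blocks, so the tuples $(T_j,J_j,\mathbf Y_j,\mathbf Z_j)$ are i.i.d.

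The strings $S'_{j+1},\dots,S'_L$ are functions of $(J_i,\mathbf Y_i)_{i\ge j}$. The chain rule in reverse order gives
\[
H(S|\mathbf Z^L)\ge\sum_{j=2}^LH\big(S_j'\,\big|\,(J_i,\mathbf Y_i)_{i\ge j},T^L,\mathbf Z^L\big)=(L-1)\,H(\varphi(Y^m)|T,Z^m).
\]
Let $m\to\infty$, then $L\to\infty$ and $\epsilon\to0$.
\end{IEEEproof}

\subsection{Code Construction}

Fix $k\ge16$ and put $x=1/k$. A super-letter has $n=(L+1)km$ positions, divided into $L+1$ frames of length $km$. The first $m$ positions of each frame are \emph{carriers}, and the others are \emph{data positions}.

The variable $U$ consists of the following independent choices, for each frame $f\le L$:
\begin{itemize}
\item uniform signs $s_{f,1},\dots,s_{f,m}$;
\item a uniformly random ordered partition of frame $f+1$ into $m$ groups $\mathcal G_{f,1},\dots,\mathcal G_{f,m}$ of size $k$.
\end{itemize}
The variable $K$ consists of $U$ and an independent uniform sign for each data position. Given $K$, the encoder acts as follows.
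\begin{itemize}
\item At a data position, $C$ is the corresponding sign.
\item At carrier $t$ of frame $f\le L$, it sends $C=s_{f,t}\prod_{j\in\mathcal G_{f,t}}V_j$. It learns from the feedback the value of $E$ at this carrier, and sets $O_j$ to that value for all $j\in\mathcal G_{f,t}$.
\item In the first frame $O=0$. The carriers of the last frame have $C=1$.
\end{itemize}
Only states and outputs of the current super-letter are used. Hence successive super-letters form a memoryless channel $K\to Y^n\to Z^n$, to which Lemma~\ref{L1} applies.

\subsection{Proof of Achievability}

The sequence $E^n$ is a function of $Z^n$ and is independent of $U$, so we may condition on it. Let $\nu_f$ be the number of carriers in frame $f$ with $E=1$. When $U$ is not given, the open set in frame $f+1$ is uniform among the sets of size $k\nu_f$, and all nonzero entries of $Z^n$ are independent uniform signs. When $U$ is given, the open sets are fixed and the received carriers are functions of the open states. The open states and the received data signs remain uniform. Therefore
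\[
I(U;Z^n)=\sum_{f=1}^L\Ex\Big[\nu_f+\log\binom{km}{k\nu_f}\Big]=L\Big(\frac m2+km-o(m)\Big).
\]
Each data sign is observed through a channel with mutual information $(1+c)/2$, so
\[
I(K;Y^n|U)=n(1-x)(1+c)/2 .
\]

Given $(U,Z^n)$, the closed states are independent and uniform. Their expected number is at least $n/2$, so
\[
H(G^n|U,Z^n)\ge n\,h(q)+nq/2 .
\]
Now condition on $(U,Z^n,G^n)$ and consider the positions with $E=0$. The sign $C$ is known at a carrier whose whole group has $F=1$, and at a carrier of the last frame. At all other such positions the signs are independent and uniform, because the groups are disjoint. The entropy of $D$ is $1-c$ when $C$ is known and $1$ when $C$ is uniform. Thus
\[
H(D^n|U,Z^n,G^n)=\frac n2-\frac c2\,(Lmq^k+m).
\]

Divide by $n$, and let $m\to\infty$ and then $L\to\infty$. Since $R^*<0.54<R_1(x)$ for $x\le1/16$, Lemma~\ref{L1} shows that
\[
\big(R_0(1/k),\ R_1(1/k),\ R^*-cq^k/(2k)\big)\in\mathcal R^{(nf)}.
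\]
Time sharing between consecutive values of $k$ gives $\delta(x)\le\frac c2g(x)$ on $(0,1/16]$. \hfill$\blacksquare$

\section{Converse Part of Theorem \ref{T2}}\label{A3}

A sign with mean $\beta$ has entropy $1-\Psi(\beta)$, where
\[
\Psi(\beta)=\sum_{j\ge1}a_j\beta^{2j},\qquad a_j=\frac1{2j(2j-1)\ln2},\qquad\sum_ja_j=1 .
\]
Thus $c=\Psi(1/2)$, and
\begin{equation}\label{psi1}
\frac{\beta^2}{2\ln2}\le\Psi(\beta)\le\beta^2,
\end{equation}
with equality on the right exactly when $\beta\in\{0,\pm1\}$. Since $\sum_ja_j(4^{-j}-c)=0$ and $c-\frac1{16}>\frac18$,
\begin{equation}\label{psi2}
\Psi(\beta/2)-c\Psi(\beta)=\sum_{j\ge2}a_j(c-4^{-j})(\beta^2-\beta^{2j})\ge\tfrac18\big(\beta^2-\Psi(\beta)\big).
\end{equation}

The integer in the converse comes from the next lemma, which is proved in Appendix~\ref{A4}. For $\sigma\subseteq[M]$ we write $\Xi_\sigma=(\Xi_m)_{m\in\sigma}$.

\begin{lemma}[Approximate Efron--Stein weights]\label{L2}
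Fix $M$. For each $N$, let $W,\Xi_1,\dots,\Xi_M$ be finitely valued random variables with
\begin{equation}\label{tc}
d_N:=\sum_{m=1}^MH(\Xi_m|W)-H(\Xi_{[M]}|W)=o(N),
\end{equation}
and let $u_1,\dots,u_N\in\{0,\pm1\}$ be functions of them. Let $I,I_1,I_2,\dots$ be uniform on $[N]$, independent of each other and of everything else. Then there are integers $l=l(N)=o(N)$ with the following property. Put
\[
\Omega=(I_j,u_{I_j})_{j\le l},\qquad f_\sigma=\Ex[u_I\,|\,I,W,\Omega,\Xi_\sigma],\qquad\psi(\sigma)=\Ex f_\sigma^2,
\]
and define numbers $w(\rho)$ by $\psi(\sigma)=\sum_{\rho\subseteq\sigma}w(\rho)$. Then $w(\rho)\ge-o(1)$ for every $\rho\subseteq[M]$.
\end{lemma}

Fix $x$ and a sequence of codes that achieves $(R_0(x),R_1(x),R_e)$. We write $R_0,R_1$ for the two rates.

\subsection*{Part i: Structure of the codes on the edge}

Put
\[
\Pi_i=(T,V^N,Z^{i-1}),\qquad\Gamma_i=(T,V^N,Y^{i-1}),\qquad\beta_i=\Ex[C_i|\Gamma_i,O_i].
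\]
Let $\omega=\frac1N\sum_i\Pr\{O_i=1\}$ and $P=\sum_i\Ex\Psi(\beta_i)$. Define four nonnegative quantities:
\begin{align*}
\lambda_1&=N(1-\omega)-H(V^N|T,Z^N),&\lambda_2&=\sum_iI(Z_i;Y^{i-1}|\Pi_i),\\
\lambda_3&=\sum_iH(O_i|\Gamma_i),&\lambda_4&=\sum_i\Ex[\beta_i^2-\Psi(\beta_i)].
\end{align*}
Here $\lambda_1\ge0$ because $Z^N$ reveals the open positions and their states.

We have $H(Z^N)\le N(h(\omega)+\omega+\frac32)$, and
\begin{align}
I(V^N;Z^N|T)&=N\omega+\lambda_1,\label{ivz}\\
H(Z^N|T,V^N)&=\lambda_2+\sum_iH(Z_i|\Gamma_i)=\lambda_2+\lambda_3+\tfrac32N-\tfrac12P.\label{hz}
\end{align}
The sum of (\ref{ivz}) and (\ref{hz}) is $H(Z^N|T)$. By Fano's inequality,
\begin{equation}\label{r0}
NR_0\le Nh(\omega)+\tfrac12P-\lambda_1-\lambda_2-\lambda_3+o(N).
\end{equation}
Next, $NR_1\le I(S;Y^N|T,V^N)+o(N)\le\sum_iI(X_i;Y_i|\Gamma_i)+o(N)$, where
\[
I(X_i;Y_i|\Gamma_i)=H(O_i|\Gamma_i)+\tfrac12\big(1-\Ex\Psi(\beta_i)\big)+\tfrac12\big(c-\Ex\Psi(\beta_i/2)\big).
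\]
By (\ref{psi2}),
\begin{equation}\label{r1}
NR_1\le\lambda_3+\tfrac{1+c}2(N-P)-\tfrac1{16}\lambda_4+o(N).
\end{equation}

Inequalities (\ref{r0}) and (\ref{r1}) hold at all achievable rates. On the edge, $R_0+R_1/(1+c)=3/2$. Adding $1/(1+c)$ times (\ref{r1}) to (\ref{r0}) therefore gives
\[
N(1-h(\omega))+\lambda_1+\lambda_2+\frac{c\,\lambda_3}{1+c}+\frac{\lambda_4}{16(1+c)}\le o(N).
\]
Substituting back into (\ref{r0}) and (\ref{r1}), we conclude that
\begin{equation}\label{tight}
\omega\to\tfrac12,\qquad\lambda_1,\lambda_2,\lambda_3,\lambda_4=o(N),\qquad P/N\to x .
\end{equation}

Let $\bar\beta_i=\Ex[C_i|\Pi_i]$, and let $b_i$ be a point of $\{0,\pm1\}$ nearest to $\bar\beta_i$. Thus $b_i$ is a function of $\Pi_i$. Since
\[
I(Z_i;Y^{i-1}|\Pi_i)=I(O_i;Y^{i-1}|\Pi_i)+\tfrac12I(C_i;Y^{i-1}|\Pi_i,O_i),
\]
we have $\sum_iI(C_i;Y^{i-1},O_i|\Pi_i)\le\lambda_3+2\lambda_2=o(N)$. Pinsker's inequality gives $\sum_i\Ex|\beta_i-\bar\beta_i|=o(N)$. Moreover, $\lambda_4=o(N)$, and the continuous function $\beta^2-\Psi(\beta)$ vanishes only on $\{0,\pm1\}$. It follows that
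\begin{equation}\label{round}
\sum_i\Ex\big(|\beta_i-b_i|+|\bar\beta_i-b_i|\big)=o(N),\qquad\frac1N\sum_i\Ex b_i^2\to x .
\end{equation}

\subsection*{Part ii: The open positions limit the dependence on the state}

Fix a multiple $M$ of $256$. Give the positions i.i.d.\ uniform colors $\chi=(\chi_1,\dots,\chi_N)$ in $[M]$, independent of the transmission. Let $\Xi_m=(V_j:\chi_j=m)$ and $\Xi_{-m}=\Xi_{[M]\setminus\{m\}}$.

Since $Z^N$ reveals the open states, $I(\Xi_{-m};Z^N|T,\chi)\ge(1-\frac1M)N\omega$. Subtracting this from (\ref{ivz}) gives
\begin{align*}
\frac{N\omega}M+\lambda_1&\ge I(V^N;Z^N|T,\chi,\Xi_{-m})\\
&\ge\frac12\sum_iI(V^N;C_i|T,\chi,\Xi_{-m},Z^{i-1})\\
&=\frac12\sum_i\Ex\Big[\Psi(\bar\beta_i)-\Psi\big(\Ex[\bar\beta_i|T,\chi,\Xi_{-m},Z^{i-1}]\big)\Big].
\end{align*}
The second inequality keeps only the component $B_i=E_iC_i$ of $Z_i$.

By (\ref{round}) and the uniform continuity of $\Psi$, we may replace $\bar\beta_i$ by $b_i$ at a cost of $o(N)$. Put $\hat b_i=\Ex[b_i|T,\chi,\Xi_{-m},Z^{i-1}]$. By (\ref{psi1}), $\Psi(b_i)=b_i^2$ and $\Psi(\hat b_i)\le\hat b_i^2$. Since $\omega\to1/2$, for every color $m$,
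\begin{equation}\label{infl}
\frac1N\sum_i\Ex(b_i-\hat b_i)^2\le\frac1M+o(1).
\end{equation}

\subsection*{Part iii: Integer degrees}

Apply Lemma~\ref{L2} with
\[
W=(T,Z^N,\chi),\qquad u_i=(1-E_i)\,b_i .
\]
The $u_i$ are functions of $(T,Z^N,V^N)$. Also $\sum_mH(\Xi_m|W)\le N(1-\omega)$, so $d_N\le\lambda_1=o(N)$, as required.

The variable $E_i$ is independent of $(\Pi_i,\chi)$. By (\ref{round}),
\begin{equation}\label{mass}
\sum_\rho w(\rho)=\psi([M])=\Ex u_I^2=\frac x2+o(1).
\end{equation}
The difference $\psi([M])-\psi([M]\setminus\{m\})$ is the least mean square error in estimating $u_I$ from $(I,W,\Omega,\Xi_{-m})$. The estimate $(1-E_I)\hat b_I$ is available. By (\ref{infl}), its error is at most $\frac1{2M}+o(1)$. Summing over $m$ gives
\begin{equation}\label{degree}
\sum_\rho|\rho|\,w(\rho)\le\frac12+o(1).
\end{equation}

Fix $\sigma_0\subseteq[M]$ of size $qM$. The coloring is independent of $(T,Z^N,V^N,\Omega)$, so $\psi(\sigma)$ depends only on $|\sigma|$. Averaging over all sets of size $qM$ yields
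\[
\psi(\sigma_0)=\sum_\rho w(\rho)\,\pi_M(|\rho|),\qquad\pi_M(j)=\binom{qM}j\Big/\binom Mj .
\]
We have $0\le\pi_M(j)\le q^j$, and $\pi_M(j)\to q^j$ for each $j$ as $M\to\infty$. Hence $\epsilon_M:=\max_{j\le M}(q^j-\pi_M(j))$ tends to zero.

Choose $k$ with $\frac1{k+1}\le x\le\frac1k$. The line $j\mapsto\alpha_k-\gamma_kj$ passes through $(k,q^k)$ and $(k+1,q^{k+1})$. By convexity, $q^j\ge\alpha_k-\gamma_kj$ for every \emph{integer} $j\ge0$. Thus $\pi_M(|\rho|)\ge\alpha_k-\epsilon_M-\gamma_k|\rho|$. Since $w(\rho)\ge-o(1)$ and $M$ is fixed, (\ref{mass}) and (\ref{degree}) imply
\begin{equation}\label{pred}
\psi(\sigma_0)\ge(\alpha_k-\epsilon_M)\frac x2-\frac{\gamma_k}2-o(1)\ge\frac{g(x)}2-\epsilon_M-o(1).
\end{equation}

\subsection*{Part iv: The private outputs are nearly memoryless}

Inequality (\ref{pred}) concerns a set of positions that is independent of the transmission. The set $\{j:F_j=1\}$ need not be independent of it, because $F_j$ is fed back. We now show that this dependence is negligible.

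Given $(T,V^N,Z^N)$, let $\tilde Q$ be the law under which all variables $\tilde D_i,\tilde F_i$ are independent, and
\begin{itemize}
\item $\tilde F_i$ is Bernoulli with parameter $q$;
\item $\tilde D_i=0$ if $E_i=1$, and $\tilde D_i$ is a sign with mean $b_i/2$ if $E_i=0$.
\end{itemize}
By (\ref{hz}), the true variables satisfy
\begin{align*}
H(D^N,F^N|T,V^N,Z^N)&=\sum_iH(Y_i|\Gamma_i,Z_i)-\lambda_2\\
&=Nh(q)+\frac12\sum_i\big(1-\Ex\Psi(\beta_i/2)\big)-\lambda_2 .
\end{align*}
Given $(\Gamma_i,O_i)$ and $E_i=0$, the sign $D_i$ has mean $\beta_i/2$. Hence the average divergence of the true conditional law of $(D^N,F^N)$ from $\tilde Q$ equals
\[
\lambda_2+\frac12\sum_i\Ex\,d(\beta_i/2\,\|\,b_i/2),
\]
where $d$ is the divergence between signs with the stated means. This is $o(N)$ by (\ref{tight}) and (\ref{round}), since $|b_i/2|\le1/2$.

Marton's inequality \cite{Ma} states that if $\tilde Q$ is a product law on $N$ coordinates and $Q$ is any law, then some coupling of the two has expected Hamming distance at most $\sqrt{(N\ln2/2)\,D(Q\|\tilde Q)}$. Apply it for each value of $(T,V^N,Z^N)$, and use Jensen's inequality. We obtain $(\tilde D^N,\tilde F^N)$ with conditional law $\tilde Q$ that differs from $(D^N,F^N)$ in $o(N)$ positions on average. Put $\tilde G_i=\tilde F_iV_i$. Fano's inequality, applied to each position, gives
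\begin{equation}\label{couple}
H(Y^N|T,Z^N)\le H(\tilde D^N,\tilde G^N|T,Z^N)+o(N).
\end{equation}

\subsection*{Part v: The equivocation}

The sequence $\tilde F^N$ is i.i.d.\ and independent of $(T,V^N,Z^N,\tilde D^N)$. Therefore
\begin{equation}\label{gbound}
H(\tilde G^N|T,Z^N)\le Nh(q)+qN(1-\omega).
\end{equation}
Draw $\chi_j$ uniformly from $\sigma_0$ if $\tilde F_j=1$, and uniformly from its complement otherwise. Then $(T,V^N,Z^N,\chi)$ has the joint law used in Parts ii and iii. Given $\chi$, the sequence $\tilde G^N$ is equivalent to $\Xi_{\sigma_0}$.

The additional randomness in $\chi$ and the indices in $\Omega$ are independent of everything else. Also, $\tilde D_i$ has conditional mean $u_i/2$ given $(W,V^N,\Omega)$. Hence
\begin{align}
H(\tilde D^N|T,Z^N,\tilde G^N)&=H(\tilde D^N|W,\Xi_{\sigma_0})\nonumber\\
&\le l\log3+\sum_iH(\tilde D_i|W,\Omega,\Xi_{\sigma_0})\nonumber\\
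&=o(N)+N\Big(\frac12-\Ex\Psi(f_{\sigma_0}/2)\Big)\nonumber\\
&\le o(N)+N\Big(\frac12-\frac{\psi(\sigma_0)}{8\ln2}\Big),\label{dbound}
\end{align}
where the last step is (\ref{psi1}). Finally, Fano's inequality gives
\begin{equation}\label{eqv}
H(S|Z^N)\le H(T|Z^N)+H(Y^N|T,Z^N)+H(S|Y^N)=H(Y^N|T,Z^N)+o(N).
\end{equation}
Combine (\ref{pred})--(\ref{eqv}) and let $N\to\infty$. We get
\[
R_e\le R^*-\frac{g(x)}{16\ln2}+\frac{\epsilon_M}{8\ln2}.
\]
Letting $M\to\infty$ completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma \ref{L2}}\label{A4}

\emph{Choice of $l$.} Put $P_j=(I_j,u_{I_j})$. These pairs are i.i.d.\ given $(W,\Xi_{[M]})$. Consequently, for each $\rho\subseteq[M]$, the quantity
\[
\eta_\rho(j)=H(u_{I_{j+1}}\,|\,I_{j+1},P^j,W,\Xi_\rho)\in[0,\log3]
\]
is nonincreasing in $j$. Let $l_0=\lceil d_N\rceil+1$, and let the integer $L=L(N)$ tend to infinity so slowly that $l_0L^L=o(N)$. By telescoping, some $l\in\{l_0,l_0L,\dots,l_0L^{L-1}\}$ satisfies
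\begin{equation}\label{flat}
\sum_\rho\big(\eta_\rho(l)-\eta_\rho(Ll)\big)\le\frac{2^M\log3}L .
\end{equation}
Fix this $l$, and put $W'=(W,\Omega)$.

\emph{Approximate orthogonality.} Let $\sigma,\tau\subseteq[M]$ and $\rho=\sigma\cap\tau$. We claim that
\begin{equation}\label{gram}
\Ex f_\sigma f_\tau=\psi(\sigma\cap\tau)+o(1).
\end{equation}
By (\ref{tc}) and the subadditivity of entropy, $I(\Xi_\sigma;\Xi_\tau|W,\Xi_\rho)\le d_N\le l$. The indices in $\Omega$ are independent of $(W,\Xi_{[M]})$, and given them $\Omega$ takes at most $3^l$ values. So
\[
I(\Xi_\sigma;\Xi_\tau|W',\Xi_\rho)\le l+l\log3\le3l .
\]
Draw $P'=(P'_{l+1},\dots,P'_{Ll})$ from the conditional law of $(P_{l+1},\dots,P_{Ll})$ given $(W',\Xi_\sigma)$, conditionally independently of $\Xi_{[M]}$. By data processing,
\begin{equation}\label{dp}
H(P'|W',\Xi_\rho)-H(P'|W',\Xi_\tau)\le3l .
\end{equation}
Since $\rho\subseteq\sigma$, the chain rule gives
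\[
H(P'|W',\Xi_\rho)\ge(L-1)\,l\,\big(\log N+\eta_\rho(Ll)\big).
\]
All the $P'_j$ have the same joint law with $(W',\Xi_{[M]})$, so
\[
H(P'|W',\Xi_\tau)\le(L-1)\,l\,H(P'_{l+1}|W',\Xi_\tau).
\]
Moreover, $H(P'_{l+1}|W',\Xi_\rho)=\log N+\eta_\rho(l)$. Together with (\ref{dp}) and (\ref{flat}), these facts give
\[
I(P'_{l+1};\Xi_\tau|W',\Xi_\rho)\le\frac3{L-1}+\eta_\rho(l)-\eta_\rho(Ll)=o(1).
\]

Write $P'_{l+1}=(I,u')$. The index is uniform and independent of $(W',\Xi_{[M]})$, as in the statement of the lemma, and $\Ex[u'|I,W',\Xi_{[M]}]=f_\sigma$. In particular, $\Ex[u'|I,W',\Xi_\rho]=f_\rho$. Pinsker's inequality now yields
\[
\Ex\,\big|\,\Ex[f_\sigma|I,W',\Xi_\tau]-f_\rho\,\big|=o(1).
\]
Since $|f_\tau|\le1$, we get $\Ex f_\sigma f_\tau=\Ex f_\rho f_\tau+o(1)=\Ex f_\rho^2+o(1)$. This is (\ref{gram}).

\emph{Positivity.} For any $\rho\subseteq[M]$, (\ref{gram}) gives
\[
0\le\Ex\Big(\sum_{\sigma\subseteq\rho}(-1)^{|\sigma|}f_\sigma\Big)^2
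=\sum_{\kappa\subseteq\rho}w(\kappa)\Big(\sum_{\sigma:\,\kappa\subseteq\sigma\subseteq\rho}(-1)^{|\sigma|}\Big)^2+o(1)=w(\rho)+o(1).
\]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{T3}}\label{A5}

The direct part is Lemma~\ref{L1}, applied to the channel of Shannon strategies \cite{Sh},
\[
Q(y|k)=\sum_vp_V(v)\,Q_1(y|k(v),v).
\]

For the converse, write $X_i=K_i(V_i)$, where the map $K_i$ is chosen before $V_i$ is observed. As in \cite{EG}, put $U_i=(T,Y^{i-1},Z^{i-1})$. Then $V_i$ is independent of $(S,U_i,K_i)$, and $(S,U_i)\to K_i\to Y_i\to Z_i$ is a Markov chain. Up to terms $o(N)$, Fano's inequality and (\ref{eqv}) give
\begin{align*}
NR_0&\le I(T;Z^N)\le\sum_iI(U_i;Z_i),\\
NR_1&\le I(S;Y^N,Z^N|T)\le\sum_iI(K_i;Y_i|U_i),\\
NR_e&\le H(Y^N|T,Z^N)\le\sum_iH(Y_i|U_i,Z_i).
\end{align*}
Clearly $R_e\le R_1$. Include a uniform time index in $U$. The support lemma \cite[App.~C]{EK} gives the cardinality bound, since it suffices to preserve the law of $K$, $H(Y|U)$ and $H(Z|U)$. \hfill$\blacksquare$

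\section{Proof of Theorem \ref{T4}}\label{A6}

\subsection{Converse Part}

We allow noncausal side information, and write sequences of length $N$ in boldface. Without feedback, the channel noise is independent of $(S,T,\mathbf V,\mathbf X)$. Let $\omega$ be the expected fraction of open positions. Put $\theta_i=\Ex[C_i|T,\mathbf A,B^{i-1},D^{i-1}]$, and define
\[
x=\frac1N\sum_i\Ex\Psi(\theta_i),\qquad y=1-\omega-\frac1NH(\mathbf V|S,T,\mathbf A,\mathbf B,\mathbf D).
\]
Then $x\in[0,1]$ and $y\in[0,1-\omega]$.

We have $H(\mathbf A)\le N(h(\omega)+\omega)$ and $H(\mathbf A|T)\ge I(\mathbf V;\mathbf A|T)\ge N\omega$. The chain rule and (\ref{psi2}) give
\begin{align*}
I(T;\mathbf B|\mathbf A)&\le Nx/2,\\
I(\mathbf C;\mathbf B,\mathbf D|T,\mathbf A)&=\tfrac12\textstyle\sum_i\Ex[1+c-\Psi(\theta_i)-\Psi(\theta_i/2)]\le N(1-x)(1+c)/2,\\
I(\mathbf C;\mathbf D|T,\mathbf A,\mathbf B)&\le\tfrac12\textstyle\sum_i\Ex[c-\Psi(\theta_i/2)]\le N(1-x)c/2 .
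\end{align*}
Furthermore, $H(\mathbf G|T,\mathbf A,\mathbf B,\mathbf D)\le Nh(q)+qN(1-\omega)$. By the chain rule,
\[
H(\mathbf G|S,T,\mathbf A,\mathbf B,\mathbf D)\ge Nh(q)+qH(\mathbf V|S,T,\mathbf A,\mathbf B,\mathbf D).
\]
So $I(S;\mathbf G|T,\mathbf A,\mathbf B,\mathbf D)\le Nqy$. Finally,
\begin{align*}
I(S;\mathbf A,\mathbf B,\mathbf D|T)&=I(S,\mathbf V;\mathbf A,\mathbf B,\mathbf D|T)-N(\omega+y)\\
&\le H(\mathbf A|T)+I(\mathbf C;\mathbf B,\mathbf D|T,\mathbf A)-N(\omega+y).
\end{align*}

Up to terms $o(N)$, Fano's inequality gives
\[
NR_0\le I(T;\mathbf A,\mathbf B),\qquad NR_1\le I(S;\mathbf Y|T),\qquad NR_e\le I(S;\mathbf D,\mathbf G|T,\mathbf A,\mathbf B).
\]
Insert the preceding estimates into the first bound, the sum of the first two, and the third. This yields the three inequalities of the theorem up to $o(1)$. Passing to a convergent subsequence of $(\omega,x,y)$ finishes the converse.

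\subsection{Direct Part}

We code over many blocks and use only past states. Arbitrarily small rate losses are ignored. Each block provides three links.
\begin{itemize}
\item Patterns $\mathbf O$ of weight $\omega N$, together with an erasure code on a fraction $x$ of the signs, carry rate $h(\omega)+x/2$ to both receivers.
\item Wyner's code \cite{Wy} on the remaining signs carries a secret message of rate $s=c(1-x)/2$ to receiver 1.
\item Receiver 1 also decodes the uniform randomization index of that code, which has rate $(1-x)/2$.
\end{itemize}
Unused room is filled with random bits. The message $T$ uses the first link. If $R_1\le s$, then $S$ uses the second link and we are done.

Otherwise, take the first $yN$ closed states of the previous block. They are uniform, and receiver 1 has seen each of them with probability $q$. A full-rank linear syndrome of rate $(1-q)y$ lets it recover them all. Complete the syndrome to an invertible linear map. The remaining coordinates form a uniform key of rate $qy$, independent of the syndrome and of all that receiver 2 has seen.

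Fill the second link with part of $S$. Send the syndrome and the rest of $S$ over the other two links, after adding the key to a portion of rate $\min\{qy,R_1-s\}$. The sum-rate inequality ensures that they fit. The randomization index remains uniform and independent of the secret message, and the encrypted portion is protected by a one-time pad. The equivocation rate is therefore at least $\min\{R_1,s+qy\}$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Wy} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.

\bibitem{EG} A. El Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.

\bibitem{AC} R. Ahlswede and N. Cai, ``Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, Springer, 2006.

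\bibitem{Sh} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, 1958.

\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.

\bibitem{MW} N. Merhav and T. Weissman, ``Coding for the feedback Gel'fand--Pinsker channel and the feedforward Wyner--Ziv source,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{LA} ``Feedback can increase capacity of a DMC with one-step state lookahead at the encoder,'' arXiv:2612.32614, 2026.

\bibitem{St} Y. Steinberg, ``Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{CV} Y. Chen and A. J. H. Vinck, ``Wiretap channel with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.

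\bibitem{LW} A. Lapidoth and L. Wang, ``The state-dependent semideterministic broadcast channel,'' arXiv:1111.1144, 2011.

\bibitem{CC} A. Cohen and A. Cohen, ``Wiretap channel with causal state information and secure rate-limited feedback,'' arXiv:1308.6736, 2013.

\bibitem{HS} T. S. Han and M. Sasaki, ``Wiretap channels with causal and non-causal state information: revisited,'' arXiv:2001.03482, 2020.

\bibitem{DVZL} B. Dai, A. J. H. Vinck, Z. Zhuang and Y. Luo, ``Degraded broadcast channel with side information, confidential messages and with or without noiseless feedback,'' arXiv:1201.2859, 2012.

\bibitem{Ko} J. K\"orner, ``The concept of single-letterization in information theory,'' in \emph{Open Problems in Communication and Computation}, Springer, 1987.

\bibitem{Ag} M. Agarwal, ``Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels,'' arXiv preprint, 2018.

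\bibitem{Li1} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.

\bibitem{NXY} C. Nair, L. Xia and M. Yazdanpanah, ``Sub-optimality of Han--Kobayashi achievable region for interference channels,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{Wi} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, 1996.

\bibitem{GMM} A. G\'omez, C. Mej\'ia and J. A. Montoya, ``Defining the almost-entropic regions by algebraic inequalities,'' \emph{Int. J. Inf. Coding Theory}, vol. 4, 2017.

\bibitem{ES} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol. 9, 1981.

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge Univ. Press, 2014.

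\bibitem{Mo} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.

\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.

\bibitem{Ma} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.

\bibitem{Li2} C. T. Li, ``First-order theory of probabilistic independence and single-letter characterizations of network capacity regions,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.

\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge Univ. Press, 2011.

\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.

\end{thebibliography}

\end{document}
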